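# A Nearly Optimal Projected Gradient Algorithm for Finding Stationary Points in Smooth Quasiconvex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We propose a projected gradient algorithm with an accelerated separation step for a function that is quasiconvex and has an $L$-Lipschitz gradient on a closed convex set. For this class, Hoai, Hoang and Lara [7] recently obtained the complexity $O(\varepsilon^{-2})$. Under the same assumptions, if a minimizer lies within distance $R$ of the starting point, the new algorithm finds an $\varepsilon$-stationary point with $O(\kappa^{6/5}\ln^{7/2}\kappa)$ first-order evaluations and projections, where $\kappa=2+LR/\varepsilon$. The bound does not depend on the dimension. The algorithm uses $L$ and $R$, and a variant that needs neither loses only logarithmic factors. We also prove that the exponent $6/5$ is optimal in high dimension: every deterministic or randomized method that accesses the problem only through such evaluations and projections needs $\kappa^{6/5}$ of them in the worst case, up to a power of $\ln\kappa$.

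**Keywords:** Quasiconvex programming, Projected gradient method, Stationary points, Oracle complexity, Lower bounds

**Mathematics Subject Classification:** 90C26; 90C30; 90C60.

## 1 Introduction

This paper is concerned with the problem

$$\min\{f(x):x\in C\},\tag{P}$$

in which $C\subseteq\mathbb R^n$ is closed and convex and $f$ is continuously differentiable on an open set containing $C$. We always require solvability.

**Assumption 1.** *The set $X^*$ of minimizers of (P) is not empty. The minimum value is denoted by $f^*$.*

Every minimizer is a zero of the residual

$$\operatorname{res}(x)=\operatorname{dist}\big(0,\nabla f(x)+\mathcal N_C(x)\big),$$

where $\mathcal N_C(x)$ is the normal cone. A point $x\in C$ is *$\varepsilon$-stationary* if $\operatorname{res}(x)\le\varepsilon$. The basic tool for finding such points is the projected gradient (PG) step

$$x^+=P_C\big(x-\lambda\nabla f(x)\big),\qquad\lambda>0.\tag{1}$$

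We measure cost in *oracle calls*. One call either evaluates $(f,\nabla f)$ at a point of $C$ or projects a point onto $C$. For a starting point $x^0\in C$, a positive bound $R\ge\operatorname{dist}(x^0,X^*)$ and a Lipschitz constant $L$ of $\nabla f$, we write

$$\kappa=2+LR/\varepsilon .$$

When $f$ is convex, acceleration combined with regularization needs about $\sqrt\kappa$ calls [13]. Acceleration has been extended to quasar-convex functions, without constraints [6] and with them [10]. Those functions satisfy $f(x)-f^*\le\text{const}\cdot\langle\nabla f(x),x-x^*\rangle$, which quasiconvexity does not imply.

For quasiconvex $f$ and $C=\mathbb R^n$, the normalized gradient method reaches a stationary point or an objective gap $O(LR^2/k)$ in $k$ steps [12, 5]. Following it by $k$ gradient steps gives the complexity $O(\kappa)$. This argument uses the behaviour of $f$ on a whole ball around a minimizer. Similarly, the recent rate in [9, Theorem 2] for constrained problems assumes quasiconvexity on an enlargement of $C$.

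Adaptive PG methods for quasiconvex programs were studied by Thang and Hai [14] and by Hoai, Hoang and Lara [7]. The latter work uses the following hypothesis, which says nothing about $f$ outside $C$.

**Assumption 2.** *On $C$, the function $f$ is quasiconvex and $\nabla f$ is $L$-Lipschitz.*

Their main result [7, Theorem 4.3] states that, under Assumptions 1 and 2, their algorithm MPG-NGD converges to a stationary point and has complexity $O(\varepsilon^{-2})$. This is also the order for general smooth nonconvex problems [3, 16]. We know of no earlier dimension-free bound with an exponent below $2$ under these two assumptions alone.

We determine the best exponent. Under Assumptions 1 and 2, a new deterministic algorithm needs $O(\kappa^{6/5}\ln^{7/2}\kappa)$ calls (Theorem 4.3), and knowledge of $L$ and $R$ can be removed at a logarithmic cost (Corollary 4.4). Conversely, in high dimension, no method that sees $f$ and $C$ only through oracle calls improves on $\kappa^{6/5}$ by more than a power of $\ln\kappa$, even with randomization (Theorem 5.2).

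Several ingredients are borrowed. Acceleration through a binary line search is developed in [6], and its use on an inexact Moreau envelope is due to Martínez-Rubio [10]. Projecting the starting point onto two halfspaces goes back to Haugazeau [4], and our logarithmic penalty is in the spirit of potential reduction [8]. The lower bound uses a smoothed chain function of Nemirovski–Yudin type [11] and the random rotation technique of [15, 3]. A rotated feasible set hidden behind a projection oracle also appears in [16].

Section 2 collects basic facts. Section 3 develops a procedure that separates a sublevel set from the starting point. Section 4 builds the main algorithm on it, and Section 5 proves the lower bound. Section 6 concludes, and the Appendix contains the longer verifications.

## 2 Preliminaries

We write $t_+=\max\{t,0\}$.

**Definition 2.1.** A function is *$L$-smooth* on $C$ if its gradient is $L$-Lipschitz there. It is *quasiconvex* on $C$ if all its sublevel sets in $C$ are convex. For $p\in C$, the *normal cone* is $\mathcal N_C(p)=\{\nu:\langle\nu,z-p\rangle\le0\ \ \forall z\in C\}$.

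**Lemma 2.1.** [2] *If $f$ is $L$-smooth on $C$, then*

$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac L2\|y-x\|^2\qquad\forall x,y\in C.$$

*In particular, $f+\frac L2\|\cdot\|^2$ is convex on $C$.*

**Lemma 2.2.** [2] *The projection $P_C$ is nonexpansive, and $p=P_C(y)$ exactly when $p\in C$ and $y-p\in\mathcal N_C(p)$.*

**Lemma 2.3.** [1] *If $f$ is quasiconvex on $C$, $p,z\in C$ and $f(z)\le f(p)$, then $\langle\nabla f(p),p-z\rangle\ge0$.*

**Lemma 2.4.** *Let $f$ be $L$-smooth on $C$, let $x\in C$, and let $x^+$ be given by (1). Then*

$$g^+:=\nabla f(x^+)-\nabla f(x)+(x-x^+)/\lambda\ \in\ \nabla f(x^+)+\mathcal N_C(x^+),\tag{2}$$

*and*

$$\frac{\|x^+-x\|}{\lambda}\le\operatorname{res}(x),\qquad\|g^+\|\le\Big(L+\frac1\lambda\Big)\|x^+-x\|,\qquad f(x^+)\le f(x)-\Big(\frac1\lambda-\frac L2\Big)\|x^+-x\|^2 .$$

*Proof.* Inclusion (2) is Lemma 2.2. Since $x=P_C(x+\lambda\nu)$ for every $\nu\in\mathcal N_C(x)$, nonexpansiveness gives the first inequality. The second follows from smoothness. The third follows from Lemma 2.1 and $\langle\nabla f(x),x^+-x\rangle\le-\|x^+-x\|^2/\lambda$. □

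Thus $\varepsilon$-stationarity implies $\|x^+-x\|/\lambda\le\varepsilon$ for every stepsize. This quotient is the quantity tested in [7].

**Lemma 2.5.** *Under Assumptions 1 and 2, let $w=P_C(x^0-\nabla f(x^0)/L)$. Replace $f$ by $f(w+2R\,\cdot)/(4LR^2)$ and $C$ by $(C-w)/(2R)$. Residuals are then divided by $2LR$, and the new problem satisfies Assumptions 1 and 2 with*

$$L=1,\qquad0\in C,\qquad f(0)-f^*\le\tfrac14,\qquad\|x^*\|\le1\ \text{ for some }x^*\in X^*.\tag{N}$$

*Moreover, (N) implies*

$$f\big((1-\theta)x^*\big)\le f^*+\theta\qquad\forall\theta\in[0,1].\tag{3}$$

*Proof.* In the original problem, take $x^*\in X^*$ with $\|x^*-x^0\|\le R$. The point $w$ minimizes over $C$ the upper quadratic model of $f$ at $x^0$, so Lemma 2.1 gives $f(w)\le f^*+LR^2$. The map $x\mapsto P_C(x-\nabla f(x)/L)$ is $2$-Lipschitz and fixes $x^*$, so $\|w-x^*\|\le2R$. This proves (N). Convexity of $f+\frac12\|\cdot\|^2$ then yields $f((1-\theta)x^*)\le f^*+\theta/4+\theta(1-\theta)/2$. □

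## 3 Separating a sublevel set of a quasiconvex function from the starting point

In this section Assumptions 1 and 2 and (N) hold, $0<\theta\le1/4$, and $\delta=\theta^2$.

**Definition 3.1.** A vector $v\ne0$ is a *$(\theta,c)$-certificate* if

$$\{z\in(1-\theta)C:f(z)\le c\}\ \subseteq\ \mathcal H(v):=\{z:\langle v,z\rangle\ge\|v\|^2\}.$$

Note that $(1-\theta)C\subseteq C$, because $0\in C$. A certificate shows that $f>c$ at all points of $(1-\theta)C$ of norm less than $\|v\|$. It remains valid when $c$ decreases.

Fix a $(\theta,c)$-certificate $v$ with $s=\|v\|\le1$, and define

$$\psi(t)=\tfrac12\ln\big(1+t_+^2/\theta^2\big),\qquad\Psi(x)=\psi(\|x\|/s-1),\qquad\Phi=f+\delta\Psi,\qquad H=4/s^2 .$$

We have $\psi'(t)=t_+/(\theta^2+t^2)\in[0,1/(2\theta)]$, and $|\psi''(t)|\le\theta^{-2}$ for $t\ne0$. The function $\delta\Psi$ is $C^1$ and vanishes for $\|x\|\le s$. Elsewhere its Hessian has eigenvalues $\delta\psi''/s^2$ and $\delta\psi'/(s\|x\|)$, both at most $s^{-2}$ in absolute value. Hence $\Phi$ is $(H/2)$-smooth on $C$.

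For $p\in C$ and $\nu\in\mathcal N_C(p)$, consider the affine function

$$\ell_{p,\nu}(z)=\langle\nabla f(p)+\nu,p-z\rangle-\theta\langle\nu,p\rangle .$$

The next lemma is the key estimate. Its term $2\delta/5$ plays the role that the objective gap plays in convex optimization.

**Lemma 3.1.** *Let $p\in C$, $\nu\in\mathcal N_C(p)$ and $G=\nabla\Phi(p)+\nu$.*

*(i) If $z\in(1-\theta)C$ and $f(z)\le f(p)$, then $\ell_{p,\nu}(z)\ge0$.*

*(ii) If $f(p)\le c-19\delta$, then every $z\in\mathbb R^n$ with $\|z\|\le(1+\theta)s$ satisfies*

$$\langle G,p-z\rangle\ge\ell_{p,\nu}(z)+\frac{2\delta}5-\frac{\|G\|^2}{2H}.$$

*Proof.* (i): Write $z=(1-\theta)z'$ with $z'\in C$. Then

$$\ell_{p,\nu}(z)=\langle\nabla f(p),p-z\rangle+(1-\theta)\langle\nu,p-z'\rangle .$$

The first term is nonnegative by Lemma 2.3, and the second because $\nu$ is normal.

(ii): Put $t=\|p\|/s-1$. The bound on $\|z\|$ gives

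$$\langle G,p-z\rangle\ge\ell_{p,\nu}(z)+\theta\langle\nu,p\rangle+\delta\psi'(t)(t-\theta).\tag{4}$$

If $t\ge2\theta$, then $\psi'(t)(t-\theta)\ge2/5$. Since $0\in C$ implies $\langle\nu,p\rangle\ge0$, the claim follows.

Now let $t<2\theta$, so that $\|p\|\le3s/2\le3/2$. The point $p'=(1-2\theta)p$ belongs to $(1-\theta)C$ and has norm less than $s$. The certificate therefore gives $f(p')>c$. By Lemma 2.1,

$$19\delta<f(p')-f(p)\le-2\theta\langle\nabla f(p),p\rangle+\tfrac92\delta,$$

so $-\theta\langle\nabla f(p),p\rangle\ge7\delta$. Consequently,

$$\theta\langle\nu,p\rangle=\theta\langle G,p\rangle-\theta\langle\nabla f(p),p\rangle-\theta\delta\psi'(t)(1+t)\ge-\tfrac32\theta s\|G\|+7\delta-\tfrac34\delta .$$

We also have $\frac32\theta s\|G\|\le\|G\|^2/(2H)+\frac92\delta$ and $\psi'(t)(t-\theta)\ge-\frac12$. Substitution in (4) proves the claim, because $7-\frac34-\frac92-\frac12>\frac25$. □

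We exploit this estimate through a line search. The following version of the one in [10] is proved in the Appendix.

**Lemma 3.2.** *Let $\Phi$ be $(H/2)$-smooth and bounded below on $C$. Let $x\in C$, $u\in\mathbb R^n$, $\zeta>0$ and $\Gamma=\Phi(x)-\inf_C\Phi+H\|u-x\|^2$. With $O(\ln^2(2+\Gamma/\zeta))$ oracle calls for $\Phi$ and $C$, one can compute $p\in C$ and $\nu\in\mathcal N_C(p)$ such that, for $G=\nabla\Phi(p)+\nu$,*

*(a) $\Phi(p)+\|G\|^2/(4H)\le\Phi(x)+\zeta$;*

*(b) $\langle G,u-p\rangle\ge\|G\|^2/(2H)-\zeta$;*

*(c) $\operatorname{dist}(p,[x,u])^2\le2(\Phi(x)+\zeta-\Phi(p))/H$.*

---

**Algorithm 1 (SEP)**

**Step 0 (Initialization).** Given $\theta,\Lambda,c,v$ and $x_0\in C$, form $s,\Phi,H$ as above. Set $u_0=v$, $j=1$ and

$$m=\big\lceil50\sqrt{\Lambda/\theta}\,\big\rceil,\qquad\gamma=\frac{s^2}{4\sqrt{\Lambda\theta}},\qquad\zeta=\frac{\delta}{10m}.$$

**Step 1.** Apply Lemma 3.2 to $(x_{j-1},u_{j-1})$ and call its output $x_j,\nu_j,G_j$. **If** $f(x_j)\le c-4\Lambda\delta$ **then** return the *point* $x_j$.

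**Step 2.** Set $u_j=u_{j-1}-\gamma G_j$. **If** $j<m$ **then** increase $j$ by one and go to Step 1.

**Step 3.** Return as a *certificate* the least-norm element $v^+$ of

$$Z=\mathcal H(v)\cap\Big\{z:\sum_{j=1}^m\ell_{x_j,\nu_j}(z)\ge0\Big\}.$$

If $Z$ is empty, let $v^+$ be any vector of norm $2$.

---

Step 3 involves only two linear inequalities and makes no oracle call.

**Lemma 3.3.** *Let $\Lambda\ge40$ and $c\le f(0)$. Suppose that $v$ is a $(\theta,c)$-certificate with $s\le1$, and that*

$$f(x_0)\le c-\Lambda\delta,\qquad\Psi(x_0)\le\Lambda-20.\tag{5}$$

*Then:*

*(i) all points $x_j$ satisfy $\|x_j\|\le\|x_0\|+2m$, and SEP makes $O\big(m\ln^2\frac{\|x_0\|+m}{s\theta}\big)$ oracle calls;*

*(ii) if Step 3 is reached, then $v^+$ is a $(\theta,\min_jf(x_j))$-certificate and $\|v^+\|>(1+\theta)s$.*

*Proof.* By (5), $\Phi(x_0)\le c-20\delta$. Summing Lemma 3.2(a) and using $f\le\Phi$, we get

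$$f(x_j)+\frac{s^2}{16}\sum_{i\le j}\|G_i\|^2\le\Phi(x_0)+j\zeta\le c-19\delta.\tag{6}$$

Thus, whenever $u_j$ is computed,

$$\sum_{i\le j}\|G_i\|^2\le64\Lambda\delta/s^2.\tag{7}$$

(i): By (7) and the Cauchy–Schwarz inequality, $\|u_j\|\le s(1+2\sqrt{m\theta})\le m$. Lemma 3.2(c) and $c-f^*\le1/4$ show that $x_j$ is within distance $1$ of $[x_{j-1},u_{j-1}]$. Hence $\|x_j\|\le\max\{\|x_0\|,m\}+j$. The cost bound now follows from Lemma 3.2.

(ii): Take $z\in\mathcal H(v)$ with $\|z\|\le(1+\theta)s$. Then $\|z-v\|^2\le\|z\|^2-s^2\le3\theta s^2$. By (6), Lemma 3.1(ii) applies at every $x_j$. Adding Lemma 3.2(b) to it gives

$$\ell_{x_j,\nu_j}(z)+\frac{3\delta}{10}\le\langle G_j,u_{j-1}-z\rangle=\frac{\|u_{j-1}-z\|^2-\|u_j-z\|^2}{2\gamma}+\frac\gamma2\|G_j\|^2 .$$

We sum over $j$ and use (7):

$$\sum_{j=1}^m\ell_{x_j,\nu_j}(z)+\frac{3m\delta}{10}\le\frac{3\theta s^2}{2\gamma}+\frac{32\gamma\Lambda\delta}{s^2}=14\,\delta\sqrt{\Lambda/\theta}<\frac{3m\delta}{10}.$$

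So $z\notin Z$, which proves $\|v^+\|>(1+\theta)s$.

By Lemma 3.1(i), $Z$ contains every $z\in(1-\theta)C$ with $f(z)\le\min_jf(x_j)$. By Lemma 2.2, $Z\subseteq\mathcal H(v^+)$. Hence $v^+$ is a certificate. □

## 4 A multiscale projected gradient algorithm for quasiconvex programming over a closed convex set

Ignoring logarithms, PG steps lower $f$ by $\theta^2$ at a cost of $\theta^2/\varepsilon^2$ calls. SEP then spends $\theta^{-1/2}$ calls to lengthen a certificate by the factor $1+\theta$, which can happen about $1/\theta$ times. The total $\theta/\varepsilon^2+\theta^{-3/2}$ suggests the choice $\theta=\varepsilon^{4/5}$.

If SEP returns a point instead, the decrease is exactly the one needed to call it with $2\theta$. We therefore keep one certificate for each dyadic scale.

The algorithm is stated under (N). All its PG steps use $\lambda=1/2$, and $g^+$ is the vector (2).

---

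**Algorithm 2 (MS-PG)**

**Step 0 (Initialization).** Given $\varepsilon\in(0,1/2]$, put $\Lambda=40+5\ln(1/\varepsilon)$ and $\theta_i=2^{-i}$. Let $I\ge3$ be the least integer with $\theta_I\le\varepsilon^{4/5}$. Take a PG step from $0$, obtaining $x^1$ and $g=g^+$. **If** $\|g\|\le\varepsilon$ **then** STOP with $x^1$. Otherwise set $k=1$ and

$$v_3=\dots=v_I=\langle g,x^1\rangle\,g/\|g\|^2 .$$

**Step 1.** Put $c=f(x^k)$. Take PG steps from $x^k$ until the current point $x$ satisfies $f(x)\le c-\Lambda\theta_I^2$. **If** one of these steps has $\|g^+\|\le\varepsilon$ **then** STOP with its point $x^+$. Set $i=I$.

**Step 2. If** $\|v_i\|>1$ **then** go to Step 3. Otherwise run SEP with input $(\theta_i,\Lambda,c,v_i,x)$.

- If it returns a certificate, store it as $v_i$ and go to Step 3.
- If it returns a point, store it as $x$, decrease $i$ by one and repeat Step 2.

**Step 3.** Let $x^{k+1}$ have the least value of $f$ among the PG iterates and the SEP points $x_j$ generated so far. Increase $k$ by one and go to Step 1.

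---

We call one pass through Steps 1–3 a *round*. Each visit to Step 2 satisfies

$$f(x)\le c-\Lambda\theta_i^2.\tag{8}$$

Since $\Lambda\theta_2^2>1/4\ge c-f^*$, the index $i$ never drops below $3$. By Lemma 2.4, every PG step satisfies

$$f(x)-f(x^+)\ge\tfrac32\|x^+-x\|^2\ge\tfrac16\|g^+\|^2.\tag{9}$$

**Lemma 4.1.** *Under Assumptions 1 and 2 and (N), at the start of round $k$ each $v_i$ is a $(\theta_i,f(x^k))$-certificate of norm at least $\varepsilon/9$. Every call to SEP satisfies the hypotheses of Lemma 3.3, and a call with index $i$ costs $O(\Lambda^{5/2}\theta_i^{-1/2})$.*

*Proof.* In Step 0 we have $\langle g,x^1\rangle\le-\|x^1\|^2$ and $\varepsilon<\|g\|\le3\|x^1\|$. Hence $\|v_i\|\ge\varepsilon/9$ and $\mathcal H(v_i)=\{z:\langle g,z-x^1\rangle\le0\}$. By (2) and Lemma 2.3, this halfspace contains all $z\in C$ with $f(z)\le f(x^1)$.

We continue by induction on the calls to SEP. Suppose that Lemma 3.3 applies to all earlier calls. Its part (ii) and Step 3 preserve the claim about certificates. In view of (8), it remains to bound $\Psi(x)$ for the present call.

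By (9), at most $\frac32\varepsilon^{-2}+1\le2\varepsilon^{-2}$ PG steps have been taken, each of length at most $1$. There have been no more rounds than PG steps. As $\theta_I\ge\varepsilon/4$, the numbers $2m$ of the SEP calls in one round add up to at most $700\sqrt{\Lambda/\varepsilon}$. Lemma 3.3(i) therefore gives

$$\|x\|\le1500\sqrt\Lambda\,\varepsilon^{-5/2}.$$

If $\Psi(x)>0$, we use $s\theta_i\ge\varepsilon^2/36$ and $\frac12\ln\Lambda\le\Lambda/10$ to obtain

$$\Psi(x)\le\ln\frac{\|x\|}{s\theta_i}\le11+\tfrac12\ln\Lambda+\tfrac92\ln\tfrac1\varepsilon\le\Lambda-20 .$$

The same bounds show that the logarithm in Lemma 3.3(i) is $O(\Lambda)$, which gives the cost. □

**Lemma 4.2.** *Under the same assumptions, Algorithm 2 performs $O(\Lambda/\theta_I)$ rounds.*

*Proof.* Fix $i$, and count the rounds that leave Step 2 with this index.

A round that stores a new $v_i$ multiplies $\|v_i\|$ by more than $1+\theta_i$, starting from a value in $[\varepsilon/9,1]$. There are at most $1+\ln(9/\varepsilon)/\ln(1+\theta_i)=O(\Lambda/\theta_i)$ such rounds.

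In any other such round, $\|v_i\|>1$. Then $(1-\theta_i)x^*\notin\mathcal H(v_i)$, so the certificate and (3) give

$$c<f\big((1-\theta_i)x^*\big)\le f^*+\theta_i .$$

By (8), the round lowers $c$ by at least $\Lambda\theta_i^2$. This can happen at most $1/(\Lambda\theta_i)$ times.

Summing over $i\le I$ and adding the last, unfinished round completes the proof. □

**Theorem 4.3.** *Let Assumptions 1 and 2 hold, let $\varepsilon>0$, and let $L$ and $R$ be given. Apply MS-PG, with tolerance $\min\{1/2,\varepsilon/(2LR)\}$, to the problem normalized as in Lemma 2.5. Then:*

*(i) the values $f(x^k)$, $k\ge1$, are strictly decreasing;*

*(ii) the algorithm stops, and its output is, in the original variables, an $\varepsilon$-stationary point of (P);*

*(iii) the total number of oracle calls is $O(\kappa^{6/5}\ln^{7/2}\kappa)$, with an absolute implied constant.*

*Proof.* Statement (i) follows from (8) and Step 3.

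Let $\bar\varepsilon$ be the normalized tolerance, so that $\bar\varepsilon^{4/5}/8\le\theta_I\le\bar\varepsilon^{4/5}$. By (9), a round contains at most $1+6\Lambda\theta_I^2/\bar\varepsilon^2$ PG steps. It calls SEP at most once per index, at a total cost $O(\Lambda^{5/2}\theta_I^{-1/2})$ by Lemma 4.1. By Lemma 4.2, the algorithm stops after

$$O\big(\Lambda^2\theta_I\bar\varepsilon^{-2}+\Lambda^{7/2}\theta_I^{-3/2}\big)=O\big(\Lambda^{7/2}\bar\varepsilon^{-6/5}\big)$$

calls. This is (iii). By (2), the output has normalized residual at most $\bar\varepsilon$, which gives (ii). □

MPG-NGD needs no problem constants. A standard scheduling argument gives the same feature here.

**Corollary 4.4.** *Under Assumptions 1 and 2, there is a deterministic method that receives only $x^0$, $\varepsilon$ and an arbitrary $\lambda_0>0$, and finds an $\varepsilon$-stationary point within*

$$O\big((1+\ln^2(\lambda_0L))\,\kappa^{6/5}\ln^{11/2}\kappa\big)$$

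*oracle calls.*

*Proof.* For integers $j\in\mathbb Z$ and $l\ge1$, let run $(j,l)$ be the method of Theorem 4.3 with the guesses $\hat L=2^j/\lambda_0$ and $\hat R=2^l\varepsilon/\hat L$. At stage $t=1,2,\dots$, restart each run and allow it $\lfloor2^t/((1+j^2)l^2)\rfloor$ calls. Discard a run if it meets an undefined operation. Stage $t$ costs $O(2^t)$ calls.

Inclusion (2) holds whatever the guesses are, so any run that stops has found an $\varepsilon$-stationary point. The run with $L\le\hat L<2L$ and $l=\lceil\log_2(2\kappa)\rceil$ has $\hat R\ge R$ and $\hat L\hat R/\varepsilon\le4\kappa$. It stops once its allowance reaches the bound of Theorem 4.3(iii). □

**Remark 1.** These results replace the exponent $2$ in [7, Theorem 4.3(iii)] by $6/5$, under the same assumptions but with a different algorithm. They assert no new rate for MPG-NGD itself. If an infinite sequence converging to a stationary point is wanted, one can continue from the output with MPG-NGD, to which [7, Theorem 4.3(i)–(ii)] applies.

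## 5 A worst-case example

We now show that the exponent $6/5$ cannot be lowered. The notation below is independent of Sections 3 and 4.

Let $m$ be a large power of $2$, and put

$$N=m^3,\qquad J=\log_2N,\qquad\eta=1/N,\qquad\omega=30m^2 .$$

We write $X\lesssim Y$ if $X\le J^cY$ for an absolute constant $c$ and all large $m$.

**Example 1.** Consider the set of almost nonincreasing vectors

$$K=\{y\in\mathbb R^N:\ y_i\ge-\eta\ \ \forall i,\quad y_i\ge y_j-2\eta\ \ \forall i<j\}.$$

A vector of $K$ stays in $K$ if all its coordinates beyond some index are replaced by numbers in $[-\eta,\eta]$.

A *block* is a set $B=\{b-a+1,\dots,b\}\subseteq\{1,\dots,N\}$ whose size $a$ is a power of $2$ dividing $b$. It is *short* if $a<m^2$ and *long* otherwise. Let $\bar y_B$ be the mean of $y$ over $B$, let $h(t)=t/\sqrt{1+t^2}$, and define

$$A(a)=\begin{cases}200\sqrt a,&a<m^2,\\200\,m\log_2a,&a\ge m^2,\end{cases}\qquad u_B(y,t)=\sqrt a\,\Big(A(a)\,h\Big(\frac{t-b}a\Big)-\bar y_B\Big)_+ .$$

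Let $\xi\in\mathbb R^N$ have independent coordinates with density $\frac{15}{16}(1-t^2)_+^2$. For $0\le j<m^2$, put $I_j=\{jm+1,\dots,(j+1)m\}$ and

$$\mu_j(y)=\min_{jm<i\le N}(y_i+i-jm),\qquad M_j(y)=\mathbb E\,\mu_j(y+\xi),$$

$$E_j=\exp(-M_j/m),\qquad D_j=\exp(-\bar y_{I_j}/m).$$

Fix a smooth function $\rho$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[2,\infty)$, and has $\rho'>0$ on $(0,2)$. With $\rho_j(t)=\rho(t/m-j-1)$ for $1\le j<m^2$, set

$$Q=mE_0+m\sum_{j=1}^{m^2-1}\rho_j(t)\,(E_j-E_{j-1}+2D_j),\tag{10}$$

$$V=\omega^{-2}\sum_{B\text{ long}}u_B^3+Q-\omega,\qquad F=\sum_{B\text{ short}}u_B^3+V_+^3 .$$

Finally, for $y\in K$ define

$$T(y)=\max\{t\in[0,N]:F(y,t)\le1\},\qquad f_0(y)=-\chi(T(y)).$$

Here $\chi$ is a smooth function with $0\le\chi'\le1$ and $|\chi''|=O(1/N)$, equal to $t$ for $t\le N/2$ and constant for $t\ge3N/4$.

The short blocks force a method to discover the coordinates in order. The slow growth of $A$ on long blocks allows a minimizer of small norm. The term $Q$ keeps the curvature of $T$ small where the two families interact. The precise properties are proved in the Appendix.

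**Lemma 5.1.** *For large $m$, the function $f_0$ has the following properties.*

*(i) It is quasiconvex and $C^2$ on $K$, with $\|\nabla f_0\|\lesssim\sqrt m$ and $\|\nabla^2f_0\|\lesssim1$. It has a minimizer $y^*$ of norm $200Jm^{5/2}$.*

*(ii) Let $y\in K$ and $0\le k\le N-3$, and suppose that $|y_i|\le\eta$ for all $i>k$. Then $T(y)<k+2$. Moreover, $f_0(y)$ and $\nabla f_0(y)$ are determined by $y_1,\dots,y_{k+3}$, and $\nabla f_0(y)$ vanishes beyond coordinate $k+3$.*

*(iii) If $y\in K$ and $T(y)\le N/2$, there is a vector $d$ such that*

$$y+d\in K,\qquad\|y+d\|^2-\|y\|^2\lesssim m^5,\qquad-\langle\nabla f_0(y),d\rangle\gtrsim1+\|d\|.$$

**Theorem 5.2.** *There are absolute constants $c_0$ and $\kappa_0$ for which the following holds. Let $L,R,\varepsilon>0$ satisfy $\kappa\ge\kappa_0$, and let $n\ge\kappa^{10}$. Consider a deterministic or randomized method that accesses $f$ and $C$ only through at most $\kappa^{6/5}/\ln^{c_0}\kappa$ oracle calls. Then there is an instance of (P) in $\mathbb R^n$ on which, with probability at least $3/4$, the method fails to output an $\varepsilon$-stationary point. This instance satisfies Assumptions 1 and 2, with $C$ compact, $x^0=0\in C$ and $\operatorname{dist}(x^0,X^*)\le R$.*

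*Proof.* Let $r=m^6$ and $n\ge5m^{24}$. Choose an $n\times N$ matrix $U$ with orthonormal columns $U_1,\dots,U_N$ uniformly at random, and put

$$C=\{x:U^\top x\in K,\ \|x\|\le r\},\qquad f(x)=f_0(U^\top x).$$

By Lemma 5.1(i), Assumption 2 holds with a constant $L_0\lesssim1$. The point $Uy^*$ lies in $C$ and is a minimizer, of norm $R_0=200Jm^{5/2}$.

*Residuals.* Let $x\in C$ satisfy $T(U^\top x)\le N/2$, and take $d$ from Lemma 5.1(iii). Put $x'=x+Ud$, and let $x''$ be its projection onto the ball of radius $r$. Since $K$ is convex and contains $0$, we have $x''\in C$. From $\|x'\|^2-r^2\lesssim m^5$ we get $\|x''-x'\|\lesssim1/m$. As $\|\nabla f(x)\|\lesssim\sqrt m$, it follows for large $m$ that

$$\langle\nabla f(x),x-x''\rangle\gtrsim1+\|d\|\ge\|x-x''\|.$$

Adding a vector of $\mathcal N_C(x)$ to $\nabla f(x)$ cannot decrease the left side. Hence there is $\varepsilon_0\gtrsim1$, depending only on $m$, such that

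$$x\in C,\quad T(U^\top x)\le N/2\quad\Longrightarrow\quad\operatorname{res}(x)>\varepsilon_0.\tag{11}$$

*A surrogate oracle.* Suppose that the method makes at most $N/8$ calls, and regard its output as one more query. We even allow evaluation queries outside $C$, which are answered "infeasible".

For the $l$-th query $x$, put $k=3(l-1)$. Let $\pi_k$ set all coordinates beyond the $k$-th to zero, and let

$$C_k=\{x:\pi_kU^\top x\in K,\ \|x\|\le r\}\supseteq C .$$

The surrogate answers a projection query by $P_{C_k}(x)$. For an evaluation query it forms $\hat y=\pi_{k+3}U^\top x$. It returns $(f_0(\hat y),U\nabla f_0(\hat y))$ if $x\in C_k$ and $|\hat y_i|\le\eta$ for all $i>k$, and "infeasible" otherwise.

By Lemma 5.1(ii), these answers depend only on $x$ and $U_1,\dots,U_{k+3}$. So, in a run against the surrogate, the $l$-th query is a function of $U_1,\dots,U_k$ and the random seed. Conditionally on these, each $U_i$ with $i>k$ is uniform on the unit sphere of $\{U_1,\dots,U_k\}^\perp$. Let $x^\perp$ be the component of $x$ in that subspace. By Chebyshev's inequality, the bound

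$$|\langle U_i,x\rangle|\le(\eta/r)\,\|x^\perp\|\tag{12}$$

fails with probability at most $r^2N^2/(n-N)$. There are at most $N^2$ pairs $(l,i)$. Thus (12) holds for all of them with probability at least $3/4$.

*Correctness of the surrogate.* Assume this event. If the query $x$ lies in $C_k$, then (12) gives $|\langle U_i,x\rangle|\le\eta$ for $i>k$. Hence $x\in C$, and the evaluation is correct by Lemma 5.1(ii). If $x\notin C_k$, then $x\notin C$.

The set $C_k$ is invariant under orthogonal maps that fix $U_1,\dots,U_k$. Therefore the component of $P_{C_k}(x)$ orthogonal to these columns is a multiple of $x^\perp$, and its norm is at most $r$. By (12), $P_{C_k}(x)\in C$, so it equals $P_C(x)$.

The surrogate run is thus the true run. By Lemma 5.1(ii), a feasible output has $T<3N/8+2\le N/2$, and by (11) it is not $\varepsilon_0$-stationary. Averaging over $U$ gives one fixed $U$ with failure probability at least $3/4$.

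*Scaling.* Take $L_0=1/\varepsilon_0=J^c$ with $c$ a large absolute constant. Choose the largest power of two $m$ with $L_0R_0/\varepsilon_0\le LR/\varepsilon$. Rescaling the instance to the constants $L$ and $R$ multiplies residuals by $LR/(L_0R_0)\ge\varepsilon/\varepsilon_0$. For large $\kappa$ and a suitable $c_0$, we have $5m^{24}\le\kappa^{10}$ and $N/8\ge\kappa^{6/5}/\ln^{c_0}\kappa$. □

**Remark 2.** Since $O(\kappa)$ calls suffice when $C=\mathbb R^n$, constraints make the problem polynomially harder in this oracle model. Theorem 5.2 does not exclude faster methods in low dimension or for an explicitly known feasible set.

## 6 Conclusion

For solvable problems whose objective is quasiconvex and $L$-smooth on a closed convex set, the dimension-free complexity of finding an $\varepsilon$-stationary point by first-order evaluations and projections is $\kappa^{6/5}$, up to logarithmic factors. The upper bound is attained by a deterministic method, and the lower bound also covers randomized ones. The exact power of the logarithm remains open, and the practical performance of MS-PG has not been tested.

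## Appendix A

### A.1 The line search

*Proof of Lemma 3.2.* Put $d=\|u-x\|$. Let $\beta$ be the largest of $1,\frac12,\frac14,\dots$ with $\beta Hd^2\le\zeta/2$, and let $\sigma=\beta\zeta/4$. Define the Moreau envelope

$$\mathcal E(y)=\min_{p\in C}\Big\{\Phi(p)+\frac H2\|p-y\|^2\Big\}.$$

*Evaluating the envelope.* For $y\in[x,u]$, iterate $p^{j+1}=P_C(y-\nabla\Phi(p^j)/H)$ from $p^0=x$. Stop when $e=\nabla\Phi(p^{j+1})-\nabla\Phi(p^j)$ satisfies $\|e\|^2\le H\sigma$.

The iteration contracts with factor $1/2$. Lemmas 2.2 and 2.4 give $\|p^1-p^0\|\le d+\sqrt{2\Gamma/H}$. Hence it stops after $O(\ln(2+\Gamma/\zeta))$ steps.

Set $p=p^{j+1}$ and $\nu=H(y-p)-\nabla\Phi(p^j)\in\mathcal N_C(p)$, so that $G=H(y-p)+e$. The function minimized in $\mathcal E(y)$ is $(H/2)$-strongly convex on $C$, and its gradient at $p$ plus $\nu$ equals $e$. Therefore

$$\tilde{\mathcal E}(y):=\Phi(p)+\tfrac H2\|p-y\|^2\in[\mathcal E(y),\mathcal E(y)+\sigma].$$

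*Bisection.* Call $y$ *low* if $\tilde{\mathcal E}(y)\le\Phi(x)+\sigma$. The point $x$ is low. If $u$ is low, take $y=u$. Otherwise, $\log_2(1/\beta)$ bisections give a low point $y$ such that $y'=y+\beta(u-x)$ is not low. In both cases we return the pair $(p,\nu)$ computed at $y$. The total cost is as claimed.

*Verification.* Since $y$ is low, (c) holds. So does (a), because

$$\tfrac H2\|p-y\|^2=\frac{\|G-e\|^2}{2H}\ge\frac{\|G\|^2}{4H}-\frac\sigma2 .$$

If $u$ is not low, then

$$\Phi(x)<\mathcal E(y')\le\Phi(p)+\tfrac H2\|p-y'\|^2\le\Phi(x)+\sigma+\beta H\langle y-p,u-x\rangle+\tfrac12\beta^2Hd^2 .$$

As $u-y$ is a multiple of $u-x$ with coefficient in $[0,1]$, we obtain

$$H\langle y-p,u-y\rangle\ge-\sigma/\beta-\beta Hd^2/2 .$$

This inequality is trivial when $y=u$. Furthermore,

$$\langle e,u-y\rangle\ge-\frac{\sigma}{2\beta}-\frac{\beta Hd^2}2,\qquad\langle G,y-p\rangle=\frac{\langle G,G-e\rangle}H\ge\frac{\|G\|^2}{2H}-\frac\sigma2 .$$

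The sum of these three inequalities gives (b), since $2\sigma/\beta+\beta Hd^2\le\zeta$. □

### A.2 Properties of Example 1

We use the notation of Section 5. Subscripts $y$ and $t$ denote partial derivatives. A block is *active* if $u_B>0$.

**Lemma A.1.** *The function $F$ is $C^2$, convex in $y$ and nonincreasing in each $y_i$. For $y\in K$ it is nondecreasing in $t$, no block with $b\ge t+1$ is active, and $F(y,0)=0$. For $y\in K$ we also have $E_j,D_j\le2$ and, for $j\ge1$,*

$$\tfrac13E_j\le E_{j-1}\le7E_j,\qquad D_j\le3E_j,\qquad\tfrac12E_j\le E_j-E_{j-1}+2D_j\le7E_j.\tag{13}$$

*Proof.* The function $\mu_j$ is concave, nondecreasing in each coordinate and $1$-Lipschitz. The same is true of $M_j$, and $|M_j-\mu_j|\le1$.

The density $\varphi$ of $\xi_i$ is $C^1$ with compact support, so $M_j$ is $C^2$. Differentiating the density in $\nabla M_j=\mathbb E\nabla\mu_j(y+\xi)$ gives, for a unit vector $d$,

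$$\|\nabla^2M_j\,d\|\le\mathbb E\Big|\sum_id_i\frac{\varphi'}{\varphi}(\xi_i)\Big|\le\Big(\int_{-1}^1\frac{\varphi'^2}{\varphi}\Big)^{1/2}=\sqrt{10}.\tag{14}$$

With $\rho_0=1$ and $\rho_{m^2}=0$, summation by parts turns (10) into

$$Q=m\sum_{j=0}^{m^2-1}(\rho_j-\rho_{j+1})E_j+2m\sum_{j=1}^{m^2-1}\rho_jD_j.\tag{15}$$

All coefficients here are nonnegative, and $E_j$, $D_j$, $u_B$ are nonnegative, convex and nonincreasing in $y$. This proves the first assertion.

Let $y\in K$. The bounds $E_j,D_j\le2$ follow from $y_i\ge-\eta$. Every $i\in I_{j-1}$ satisfies $y_i+1\ge\bar y_{I_j}$, and some $i\in I_j$ satisfies $y_i\le\bar y_{I_j}$. Hence

$$\min\{\mu_j+m,\bar y_{I_j}\}\le\mu_{j-1}\le\mu_j+m,\qquad\mu_j\le\bar y_{I_j}+m .$$

For large $m$ this gives $\frac13E_j\le E_{j-1}\le\frac12E_j+2D_j$ and $D_j\le3E_j$, and (13) follows. By (10) and (13), $Q$ is nondecreasing in $t$. So is $F$.

If $b\ge t+1$, then $A(a)h((t-b)/a)\le-200/(\sqrt2N)<-\eta\le\bar y_B$, so $B$ is inactive. At $t=0$ this applies to all blocks, and $Q=mE_0<\omega$. Thus $F(y,0)=0$. □

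**Lemma A.2.** *Let $y\in K$, $0\le t\le N$ and $F(y,t)\le1$. Put $\hat A(a)=(1+\frac1{2J})A(a)$. Then:*

*(i) $\sum_{j\ge1}\rho_jD_j\le7m$ and $Q\le\omega/2$;*

*(ii) $y_i\ge\hat A(a)$ for every block size $a$ and every index $i\le t-3Ja$;*

*(iii) every active block satisfies $t-3Ja<b<t+1$, so only $O(J^2)$ blocks are active.*

*Proof.* From $F\le1$ we get $u_B\le1$ for short blocks and $u_B\le2\omega$ for long ones. Thus $u_B/\sqrt a\le\tau(a)$, where $\tau(a)=1$ for $a<m^2$ and $\tau(a)=60m$ otherwise.

Let $q>0$ and $i\le t-(q+2)a$. The block of size $a$ following the one that contains $i$ ends before $t-qa$. Comparing $y_i$ with the mean over that block, we obtain

$$y_i\ge A(a)h(q)-\tau(a)-2\eta.\tag{16}$$

(i): With $a=m^2$ and $q=1$, (16) gives $y_i\ge Jm$ for $i\le t-3m^2$. So $D_j\le1/N$ when $(j+1)m\le t-3m^2$. At most $3m$ other indices $j\ge1$ have $\rho_j>0$. Hence $\sum_{j\ge1}\rho_jD_j\le7m$, and (15) gives $Q\le2m+14m^2\le\omega/2$.

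(ii): For $a=N$ there is nothing to prove. Otherwise apply (16) with size $2a$ and $q=J$:

$$y_i\ge\Big(1-\frac1{2J^2}\Big)A(2a)-\tau(2a)-2\eta .$$

If $a<m^2$, then $A(2a)\ge\sqrt2A(a)$ and $\tau(2a)+2\eta\le A(2a)/100$ for large $m$. If $a\ge m^2$, then

$$A(2a)-A(a)=200m,\qquad\frac{A(a)}{2J}\le100m,\qquad\frac{A(2a)}{2J^2}\le\frac{100m}J,\qquad\tau(2a)+2\eta\le61m .$$

In both cases $y_i\ge\hat A(a)$.

(iii): An active block has $\bar y_B<A(a)$. Apply (ii) and Lemma A.1. □

**Lemma A.3.** *Let $y\in K$, $0\le t\le N$ and $F(y,t)=1$. Then $m^{-1/2}\lesssim F_t\lesssim1$. The local solution $T$ of $F(\cdot,T(\cdot))=1$ through $(y,t)$ satisfies $\|\nabla T(y)\|\lesssim\sqrt m$ and $\|\nabla^2T(y)\|\lesssim1$. Moreover, there is an active block $B$ such that $\partial T/\partial y_i\gtrsim a^{-1/2}$ for all $i\in B$.*

*Proof.* We divide the argument into three parts.

*Active blocks.* Each active block has $\|\nabla_yu_B\|=1$. By Lemma A.2(iii), it also has $h'((t-b)/a)\gtrsim1$. Therefore

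$$\begin{aligned}&1\lesssim\partial_tu_B\lesssim1,&&|\partial_t^2u_B|\lesssim1&&\text{if $B$ is short},\\&m^{-1/2}\lesssim\partial_tu_B\lesssim1,&&|\partial_t^2u_B|\lesssim m^{-2}&&\text{if $B$ is long}.\end{aligned}\tag{17}$$

The other second derivatives of $u_B$ vanish.

*Derivatives of $V$ when $V>0$.* Let $W=\omega^{-2}\sum_{B\text{ long}}u_B^3$. By Lemma A.2(i), $W\ge\omega/2$, so some long block has $u_B\gtrsim\omega$. All long blocks have $u_B\le2\omega$. By (17), $W_t\gtrsim m^{-1/2}$, the full gradient of $W$ has norm $\lesssim1$, and its full Hessian has norm $\lesssim m^{-2}$.

Since a long block is active, $t>m^2-1$. We can thus choose $1\le j_0<m^2$ with $\frac12\le t/m-j_0-1\le\frac32$. Put $E=E_{j_0}$. Only indices with $|j-j_0|\le3$ can have $\rho_j'$, $\rho_j''$ or $\rho_j-\rho_{j+1}$ nonzero. For them, (13) gives $E_{j-1},E_j,D_j=O(E)$.

By (14), the gradient and Hessian of $E_j$ have norm $O(E_j/m)$. Those of $D_j$ have norms $m^{-3/2}D_j$ and $m^{-3}D_j$, and different $D_j$ depend on disjoint sets of coordinates. We use (15) and Lemma A.2(i) for derivatives of $Q$ in $y$ alone, and (10) and (13) for derivatives involving $t$. This gives

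$$\|Q_y\|\lesssim1,\qquad\|Q_{yy}\|\lesssim E+m^{-2},\qquad E\lesssim Q_t\lesssim E,\qquad\|Q_{yt}\|+|Q_{tt}|\lesssim E/m .$$

Adding the bounds for $W$, we get $E+m^{-1/2}\lesssim V_t\lesssim1$. In particular $V_t^2\gtrsim1/m$, and so

$$\|V_y\|\lesssim1,\qquad\|V_{yy}\|\lesssim V_t,\qquad\|V_{yt}\|+|V_{tt}|\lesssim V_t^3.\tag{18}$$

*The implicit function.* By (17) and (18), the gradient and Hessian of $F$ have norm $\lesssim1$. Since $F=1$, one of two alternatives holds.

- Some short block has $u_B\gtrsim1$. Then $F_t\gtrsim1$.
- We have $V^3\ge1/2$, and some long block has $u_B\gtrsim\omega$. Then $F_t\gtrsim E+m^{-1/2}$.

In either case, that block satisfies $-\partial F/\partial y_i\gtrsim a^{-1/2}$ for $i\in B$. Since $\nabla T=-F_y/F_t$, all claims follow except the bound on

$$\nabla^2T=-\frac{F_{yy}+F_{yt}\nabla T^\top+\nabla T\,F_{yt}^\top+F_{tt}\nabla T\nabla T^\top}{F_t}.\tag{19}$$

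Suppose first that some short block is active. We claim that $F_t\gtrsim1$. Only the second alternative needs attention. The active short block has $\bar y_B<200m$ and $b<t+1$. So the index $i=\max\{b,j_0m+1\}$ satisfies $y_i\le200m+2\eta$ and $i-j_0m\le3m$. Hence $M_{j_0}\le205m$ and $E\ge\exp(-205)$, which proves the claim. Now (19) gives $\|\nabla^2T\|\lesssim1$.

Suppose next that no short block is active. Then $V=1$, and the sum over short blocks vanishes at $(y,t)$ together with its first two derivatives. Consequently $\nabla T=-V_y/V_t$, and (19) holds with $V$ in place of $F$. By (18), again $\|\nabla^2T\|\lesssim1$. □

*Proof of Lemma 5.1.* (i): By Lemma A.1, $T$ is well defined. For $t\in[0,N]$, the set

$$\{y\in K:T(y)\ge t\}=\{y\in K:F(y,t)\le1\}$$

is convex. As $\chi$ is nondecreasing, $f_0$ is quasiconvex.

If $T(y)<N$, then $F(y,T(y))=1$. By monotonicity in $t$, $T$ agrees on $K$ near $y$ with the $C^2$ function of Lemma A.3. If $T(y)=N$, then $F(y,4N/5)<1$, because $F_t>0$ wherever $F=1$. In that case $f_0$ is constant near $y$.

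So $f_0$ is $C^2$ on $K$, and a partition of unity extends it to a neighbourhood of $K$. The derivative bounds follow from Lemma A.3 and $|\chi''|\,\|\nabla T\|^2\lesssim m/N$.

At $y^*=A(N)(1,\dots,1)$ and $t=N$, no block is active and every $D_j$ is at most $1/N$, so $Q<\omega$ by (15). Hence $T(y^*)=N$, and $y^*$ is a minimizer of the stated norm.

(ii): At $t=k+2$, the block $\{k+1\}$ has $u_B\ge200/\sqrt2-\eta>1$. So $T(y)<k+2$.

Now let $t\le k+2$. Blocks with $b\ge k+3$ are inactive and contribute nothing to $F$ or its gradient. For $j\ge1$, we have $\rho_j(t)\ne0$ only if $(j+1)m<k+2$. Thus the terms $D_j$ present in $Q$ involve only the first $k+1$ coordinates, and the terms $E_j$ present have $jm\le k$.

In the minimum $\mu_j(y+\xi)$ for such $j$, the term with index $k+1$ is smaller than every term with index $i\ge k+4$ by at least $1-2\eta$, for all $\xi\in[-1,1]^N$. Therefore $F$ and its gradient at $(y,t)$ are determined by $t$ and $y_1,\dots,y_{k+3}$, and $\partial F/\partial y_i=0$ for $i>k+3$. The claim follows from the definition of $T$ and $\nabla T=-F_y/F_t$.

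(iii): Let $t=T(y)$, and take the block $B$ given by Lemma A.3. Define $d_i=(\hat A(a)-y_i)_+$ for $i\le b$, and $d_i=0$ for $i>b$. Adding $d$ replaces $y_i$ by $\max\{y_i,\hat A(a)\}$ on an initial segment. Hence $y+d\in K$ and

$$\|y+d\|^2-\|y\|^2\le N\hat A(a)^2\lesssim m^5 .$$

By Lemma A.2, $d$ is supported on $t-3Ja<i<t+1$, so $\|d\|\lesssim A(a)\sqrt a$. All partial derivatives of $T$ are nonnegative, $\chi'(t)=1$, and $\bar y_B<A(a)$. Therefore

$$-\langle\nabla f_0(y),d\rangle=\langle\nabla T(y),d\rangle\gtrsim a^{-1/2}\sum_{i\in B}d_i\ge\sqrt a\,\big(\hat A(a)-\bar y_B\big)\ge\frac{A(a)\sqrt a}{2J}\gtrsim1+\|d\|.\qquad\square$$
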